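# Regression Analysis without Convexity: Exact Approximation Thresholds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear regression with an error measure is a convex program, but many likelihoods and L-estimators are not convex. This work determines how well such criteria can be minimized in polynomial time on worst-case data. It covers every efficiently computable, law-invariant, positively homogeneous criterion that is Lipschitz in, and comparable with, an $\mathcal L^p$-norm for a rational $p\geqslant1$. For $p\ne2$, the criterion must also not reward rare outliers. Neither convexity nor monotonicity is required. Split a residual into groups, replace it within each group by a normal variable with the same mean and variance, and rescale all the normal fluctuations by the best common factor. Let $\gamma$ be the largest factor by which this operation can increase the criterion. A deterministic polynomial-time algorithm attains every approximation ratio above $\gamma$, and under the exponential time hypothesis (ETH), no polynomial-time algorithm attains a ratio below $\gamma$. This gives the exact loss of log-likelihood forced by efficient computation when the noise is, for example, a fixed normal mixture of unknown scale. The proof also shows that, under ETH, data with a projection close to any prescribed standardized distribution cannot be efficiently distinguished from data all of whose projections are nearly normal.

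**Keywords** regression · likelihood · entropy · error measure · semidefinite programming · hardness of approximation

## 1 Introduction

A linear regression is fitted by assigning a size to the distribution of its residuals and making that size small:

$$\min_{\beta\in\mathbb R^d}\mathcal E(Z(\beta)),\qquad Z(\beta)=(y_i-x_i^\top\beta)_{i=1}^n. \tag{1}$$

Rockafellar et al. [25] called $\mathcal E$ an *error measure* if it is positively homogeneous, convex, lower semicontinuous, finite on constants, and positive away from zero. Then (1) is a convex program. Grechuk and Zabarankin [13] examined which likelihoods, M-estimators and L-estimators are error measures and found that few are. They also pointed to the computational cost of the others. This raises the question of what can still be computed once convexity is dropped.

Existing answers treat particular criteria. Černý et al. [6] gave polynomial-time algorithms for rank estimators when the criterion is convex or $d$ is fixed. Mount et al. [18] proved conditional lower bounds for least trimmed squares. Clarkson et al. [8] showed that Tukey regression is hard to approximate within some constant, and Price et al. [23] obtained bicriteria hardness for regression with discarded observations. Exact thresholds are known for several problems about norms, where the constants are moments of the normal distribution [4,14,19]. For constraint satisfaction, Raghavendra [24] showed that one semidefinite relaxation is optimal for every problem, assuming the unique games conjecture.

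This work proves a theorem of the latter kind for regression. For a random variable (r.v.) $Z$ and a finite $\sigma$-algebra $\mathcal G$, put

$$Z_{\mathcal G,\tau}=M+\tau SG,\qquad M=\mathbb E[Z\,|\,\mathcal G],\quad S=\sqrt{\operatorname{Var}(Z\,|\,\mathcal G)},\quad \tau\geqslant0, \tag{2}$$

where $G$ is an independent standard normal r.v. For $\tau=1$, this replaces each conditional distribution of $Z$ by the maximum-entropy distribution with the same two moments. Define

$$\gamma(\mathcal E)=\sup_{Z\ne0,\ \mathcal G}\ \min_{\tau\geqslant0}\ \frac{\mathcal E(Z_{\mathcal G,\tau})}{\mathcal E(Z)}, \tag{3}$$

where $Z$ takes finitely many values. Under the exponential time hypothesis (ETH), $\gamma(\mathcal E)$ is *exactly* the threshold for polynomial-time approximation of (1), for every efficiently computable $\mathcal E$ that satisfies axioms C1–C4 of Section 2. The main restriction in these axioms is that $\mathcal E$ be Lipschitz in, and comparable with, an $\mathcal L^p$-norm.

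The algorithm draws on Gaussian rounding [12,19], removal of global correlation [3], weak regularity [11], and guessing a sorted vector [7]. Its task is to control the whole distribution of the rounded residuals, including tails on any of $\log n$ scales, in polynomial time.

The lower bound starts from the hardness of optimization over separable quantum states, due to Harrow and Montanaro [15], who built on [1]. The closest precedent is the work of Barak et al. [2], which converts that hardness into hardness of maximizing a fourth moment over a subspace. The reduction given here prescribes the entire residual distribution in the positive case and determines it, up to the single parameter $\tau$, in the negative case. It uses the fourth moment theorem [21,22] through a spectral condition like that of De and Servedio [9].

The rest of the paper has four sections and an appendix. Section 2 states the threshold theorem. Section 3 describes, without reference to a criterion, which residual distributions can be reached efficiently. Section 4 treats likelihoods and L-estimators. Section 5 concludes, and Appendix A contains the proofs.

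## 2 Regression criteria and the approximation threshold

Let $\Theta$ be an atomless probability space and let $p\geqslant1$ be a fixed rational number. Only distributions matter below, so independent r.v.'s are adjoined as needed. A vector $z\in\mathbb R^n$ is identified with a uniformly chosen entry of it. Thus $\|z\|_p^p=n^{-1}\sum_i|z_i|^p$, whereas $|z|$ denotes the Euclidean norm. The Wasserstein distance $W_p(X,Y)$ is the least $\mathcal L^p$-distance over all couplings of $X$ and $Y$. A *grouped r.v.* is a pair $(Z,\mathcal G)$ in which $Z$ takes finitely many values and $\mathcal G$ is a finite $\sigma$-algebra.

A functional $\mathcal E:\mathcal L^p(\Theta)\to[0,\infty)$ is a *criterion of order $p$* if it satisfies the following axioms:

- (C1) $\mathcal E(X)$ depends only on the distribution of $X$ (*law invariance*);
- (C2) $\mathcal E(\lambda X)=\lambda\mathcal E(X)$ for $\lambda\geqslant0$ (*positive homogeneity*);
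- (C3) $\mathcal E(X)\geqslant c\|X\|_p$ and $|\mathcal E(X)-\mathcal E(Y)|\leqslant L\|X-Y\|_p$ for some $c,L>0$ (*growth and continuity*);
- (C4) if $p\ne2$, then $\liminf_k\mathcal E(X+V_k)\geqslant\mathcal E(X)$ whenever the $V_k\in\mathcal L^p(\Theta)$ are symmetric, independent of $X$, and satisfy $\mathbb P[V_k\ne0]\to0$ (*rare outliers do not help*).

Given C1 and C3, axiom C4 holds if $\mathcal E$ is convex. It also holds if replacing some residuals by zero never increases $\mathcal E$.

A criterion is *computable* if, for each fixed $\epsilon>0$, its value at a rational vector can be found with relative error $\epsilon$ in polynomial time. In (1), the criterion is fixed, the data are rational, and both $n$ and $d$ are part of the input. An algorithm has *ratio* $K$ if it always returns $\beta$ for which $\mathcal E(Z(\beta))$ is at most $K$ times the minimum. ETH asserts that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$; see [17].

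Fixing $\tau=0$ in (3) gives the simpler constant

$$\kappa(\mathcal E)=\sup_{Z\ne0,\ \mathcal G}\frac{\mathcal E(\mathbb E[Z\,|\,\mathcal G])}{\mathcal E(Z)}.$$

Clearly, $1\leqslant\gamma(\mathcal E)\leqslant\kappa(\mathcal E)\leqslant L/c$.

**Theorem 1** *Let $\mathcal E$ be a computable criterion of order $p$.*

*(a) For every $K>\gamma(\mathcal E)$, problem (1) has a deterministic polynomial-time algorithm with ratio $K$.*

*(b) If ETH holds, then (1) has no polynomial-time algorithm with a ratio $K<\gamma(\mathcal E)$.*

*(c) If $p<2$, then $\gamma(\mathcal E)=\kappa(\mathcal E)$.*

*Proof* See Appendix A.4.

**Example 1 (error measures)** Conditional expectation does not increase a continuous, convex, law-invariant functional. Hence $\gamma(\mathcal E)=1$ for every criterion that is an error measure.

**Example 2 (mean–variance criteria)** The r.v.'s $Z$ and $Z_{\mathcal G,1}$ have the same mean and variance. Hence $\gamma(\mathcal E)=1$ for every criterion of order 2 that depends only on these two moments, whether or not it is convex.

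## 3 Entropy maximization and attainable residuals

Suppose that the data admit a fit whose residual has a desirable distribution. Two questions arise before any criterion is chosen:

(i) Which residual distributions can an efficient algorithm be sure to reach?

(ii) To which residual distributions can an efficient algorithm be confined?

Both are answered by the family (2), with a grouping that the algorithm does not control.

**Theorem 2** *Fix $p$, $\epsilon>0$ and $\bar\tau\geqslant0$, with $\bar\tau=0$ if $p<2$. A deterministic polynomial-time algorithm maps the data to a list of coefficient vectors with the following property. For every $\beta^*$ with $\|Z(\beta^*)\|_p\leqslant1$, there is a grouped r.v. $(Z,\mathcal G)$ with $\|Z\|_p\leqslant1$ and $W_p(Z,Z(\beta^*))\leqslant\epsilon$ such that, for each $\tau\in[0,\bar\tau]$, some $\beta$ in the list satisfies*

$$W_p(Z(\beta),Z_{\mathcal G,\tau})\leqslant\epsilon.$$

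*Proof* See Appendix A.2.

Thus the criterion in Theorem 1(a) is needed only to set the accuracy parameters and to select the best entry of the list.

**Theorem 3** *Assume ETH. Fix $p$, $\delta>0$ and a grouped r.v. $(Z,\mathcal G)$. No polynomial-time algorithm distinguishes between the following two cases:*

*(a) some $\beta$ satisfies $W_p(Z(\beta),Z)\leqslant\delta$;*

*(b) for every $\beta$, there is $\tau\geqslant0$ with $W_p(Z(\beta),Z_{\mathcal G,\tau})\leqslant\delta(1+\tau)$.*

*If $\mathcal G$ is trivial and $\mathbb E[Z]=0$, this remains true for data with $y_1=\dots=y_n=0$.*

*Proof* See Appendix A.3.

The last case concerns projection pursuit, the search for non-normal projections of a data set [16].

**Corollary 1** *Assume ETH. Let $p\geqslant2$ and $\delta>0$, and let $X\in\mathcal L^p(\Theta)$ have mean 0 and variance 1. Given $x_1,\dots,x_n\in\mathbb Q^d$, no polynomial-time algorithm distinguishes between the following two cases:*

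*(a) some projection $(x_i^\top\beta)_i$ is within $\delta$ of $X$ in $W_p$;*

*(b) every projection with unit second moment is within $\delta$ of $G$ in $W_p$.*

*Proof* See Appendix A.3.

Related average-case lower bounds are known for statistical query algorithms [10] and, for particular hidden distributions, under lattice assumptions [5]. Corollary 1 is a worst-case statement that allows an arbitrary hidden distribution.

## 4 Applications

### 4.1 Likelihood maximization

Let the noise have density $s^{-1}f(t/s)$, where $f=e^{-\rho}$ is known and the scale $s>0$ is not. The log-likelihood, maximized over $s$, equals $-n\ln\mathcal E_f(Z(\beta))$, where

$$\mathcal E_f(Z)=\inf_{s>0}\ s\exp\big(\mathbb E[\rho(Z/s)]\big).$$

Suppose that $\rho$ is continuously differentiable and that, for some $c_1,c_2>0$,

$$\rho(t)\geqslant c_1|t|^p-c_2,\qquad |\rho'(t)|\leqslant c_2(1+|t|^{p-1}). \tag{4}$$

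**Proposition 1** *Under (4), $\mathcal E_f$ is a criterion of order $p$. It is computable if $\rho$ can be evaluated in polynomial time. The following are equivalent: (a) $\gamma(\mathcal E_f)=1$; (b) $f$ is log-concave; (c) $\mathcal E_f$ is an error measure.*

*Proof* See Appendix A.5.

For computable $\mathcal E_f$ and under ETH, Theorem 1 says that polynomial-time computation costs exactly $\ln\gamma(\mathcal E_f)$ in worst-case log-likelihood per observation. Among densities satisfying (4), the cost vanishes precisely for those that maximize entropy under a constraint on a law-invariant error measure; see [13, Proposition 3].

**Example 3 (mixture of normal distributions)** Every finite normal mixture satisfies (4) with $p=2$. Let $f$ be the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, $\mu>0$. Since $\rho''(t)=1-\mu^2/\cosh^2(\mu t)$, we have $\gamma(\mathcal E_f)=1$ if and only if $\mu\leqslant1$. As $\mu\to\infty$,

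$$\ln\gamma(\mathcal E_f)=\Big(\frac12-\frac1\pi\Big)\mu^2+O(\ln\mu),\qquad \ln\kappa(\mathcal E_f)\geqslant\frac{\mu^2}2-O(\ln\mu). \tag{5}$$

Indeed, $\rho(t)=\frac12(|t|-\mu)^2+O(1)$ uniformly in $t$ and $\mu$. Put $a(Z)=\|Z\|_1/\|Z\|_2$ and substitute $u=\|Z\|_2/s$. The minimum over $u$ of $\frac12(u-\mu a(Z))^2-\ln u$ is $O(\ln\mu)$, so that, uniformly in $Z\ne0$,

$$\ln\mathcal E_f(Z)=\ln\|Z\|_2+\tfrac12\mu^2\big(1-a(Z)^2\big)+O(\ln\mu).$$

Concavity of $v\mapsto\mathbb E|\sqrt v+\sigma G|$ and Jensen's inequality give $\mathbb E|m+\sigma G|\geqslant\sqrt{2(m^2+\sigma^2)/\pi}$. Hence $a(Z_{\mathcal G,1})^2\geqslant(2/\pi)a(Z)^2$, which yields the upper bound on $\gamma$.

For the lower bounds, let $\mathbb P[A]=\mu^{-2}$ and $\mathcal G=\sigma(A)$. Let $Z=1$ on $A$, and let $Z$ be a fair random sign elsewhere. Then $\|Z_{\mathcal G,\tau}\|_2\geqslant1/\mu$ and $a(Z_{\mathcal G,0})^2=\mu^{-2}$. By the Cauchy–Schwarz inequality, $a(Z_{\mathcal G,\tau})^2\leqslant2/\pi+\mu^{-2}$ for all $\tau$. This proves (5). In particular, Theorem 1(c) fails for $p=2$.

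### 4.2 L-estimators

Let $q_X$ be the quantile function of $X$, and let $w$ be measurable and bounded between two positive constants. Then

$$\mathcal E(Z)=\Big(\int_0^1w(\alpha)\,q_{|Z|}(\alpha)^p\,d\alpha\Big)^{1/p} \tag{6}$$

is a criterion of order $p$. It is an error measure only for non-decreasing $w$ [13, Proposition 6]. Theorem 1 applies to any such $w$, monotone or not, for which (6) is computable.

**Example 4 (downweighting large residuals)** Let $p=1$, let $w$ be non-increasing, and put $\bar w=\int_0^1w$. Chebyshev's integral inequality gives

$$w(1-)\|Z\|_1\leqslant\mathcal E(Z)\leqslant\bar w\|Z\|_1.$$

Taking $Z=I_A/\mathbb P[A]$ with $\mathbb P[A]\to0$ and trivial $\mathcal G$ shows that $\gamma(\mathcal E)=\kappa(\mathcal E)=\bar w/w(1-)$. Ordinary $\mathcal L^1$-regression already has this ratio. If (6) is computable and ETH holds, no polynomial-time algorithm has a better one.

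## 5 Conclusions

For computable criteria satisfying C1–C4, and under ETH, the computational price of dropping convexity is the constant (3). An efficient algorithm can reproduce the means of a good residual within some groups, and the variances up to a common factor (Theorem 2). Within the groups, it can be forced to accept the maximum-entropy distribution (Theorem 3).

These are worst-case results, and the degree of the polynomial running time depends on the accuracy. Theorem 1 does not cover criteria that ignore large residuals altogether, such as least trimmed squares, since they violate C3. ETH enters only through the separability problem in Appendix A.3. The reduction from that problem is polynomial, so its NP-hardness would allow ETH to be replaced by $\mathrm P\ne\mathrm{NP}$.

## A Proofs

### A.1 Auxiliary results

For distributions $\nu,\mu$ on $\mathbb R^k$, let $\Delta_r(\nu,\mu)$ be the largest absolute difference between their mixed moments of order at most $r$.

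**Lemma 1** *Let $\mathcal F$ be a family of distributions on $\mathbb R^k$ with $\sup_{\mu\in\mathcal F}\int e^{|x|}d\mu<\infty$. For each $\epsilon>0$, there are an even $r\geqslant p$ and a constant $C$ such that*

$$W_p(\nu,\mu)^p\leqslant\epsilon^p+C\Delta_r(\nu,\mu)$$

*for all $\mu\in\mathcal F$ and all $\nu$ with finite moments of order $r$.*

*Proof* We claim that, for some even $r\geqslant p$, the inequality $\Delta_r\leqslant1/r$ implies $W_p\leqslant\epsilon$. Otherwise there are counterexamples $(\nu_r,\mu_r)$ with $r\to\infty$. Along a subsequence, $\mu_r$ converges weakly and in all moments to some $\mu$, which has an exponential moment and so is determined by its moments. The moments of $\nu_r$ have the same limits. Both sequences then converge to $\mu$ in $W_p$, a contradiction.

If $\Delta_r>1/r$, the independent coupling gives $W_p^p\leqslant C'(1+\Delta_r)\leqslant C'(r+1)\Delta_r$. ∎

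**Lemma 2** *For fixed $r$, one can construct in time $N^{O(1)}$ a list of points in $\mathbb Q^N$ whose uniform distribution has the same mixed moments of order at most $r$ as the standard normal distribution.*

*Proof* A nonzero nonnegative polynomial has positive normal expectation. By separation, the rational vector $(\mathbb E[G^j])_{j=1}^r$ lies in the interior of the convex hull of $\{(t,\dots,t^r):t\in\mathbb Q\}$. It is therefore a rational convex combination of finitely many of these points. This gives a list for $N=1$, of length $q$, say.

In general, select the coordinates from this list by $r$-wise independent uniform indices. For a prime $q$, such indices come from evaluating a random polynomial of degree less than $r$ over a field of characteristic $q$ with between $N$ and $qN$ elements, and then taking one coordinate over the prime field. For composite $q$, take the product of these constructions over its prime factors, with multiplicity. ∎

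**Lemma 3** *For fixed $p$ and $\epsilon>0$, one can construct in time $n^{O(1)}$ a set $\mathcal T\subset\{t\in\mathbb Q^n:\|t\|_p\leqslant1\}$ such that every $z$ with $\|z\|_p\leqslant1$ is within $\epsilon$ in $\|\cdot\|_p$ of a permutation of some $t\in\mathcal T$.*

*Proof* Let $\alpha>0$ be a small rational. Round the entries of $z$ toward zero to the set $\{0\}\cup\{\pm\alpha(1+\alpha)^j:j\geqslant0\}$. The result $z'$ satisfies $\|z-z'\|_p\leqslant2\alpha$. Up to order, it is determined by the two non-increasing sequences

$$\#\{i:\pm z_i'\geqslant\alpha(1+\alpha)^j\},\qquad j=0,\dots,O(\log n).$$

Round these counts down to $\{0\}\cup\{\lceil(1+\alpha)^l\rceil:l\geqslant0\}$. The new counts describe a vector $t$ that, after reordering, lies coordinatewise between $0$ and $z'$ and satisfies $\|t\|_p^p\geqslant\|z'\|_p^p/(1+\alpha)$. Thus

$$\|z'-t\|_p^p\leqslant\|z'\|_p^p-\|t\|_p^p\leqslant\alpha.$$

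There are only $2^{O(\log n)}$ monotone sequences of length $O(\log n)$ with $O(\log n)$ possible values. ∎

### A.2 Proof of Theorem 2

It suffices to obtain accuracy $O(\epsilon)$ for $\epsilon<1$, with a constant that depends only on $p$ and $\bar\tau$. Let $\mathcal A=\{Z(\beta):\beta\in\mathbb R^d\}\subset\mathbb R^n$ and $z^*=Z(\beta^*)$. The algorithm tries every $t\in\mathcal T$, with a polynomial time limit. We analyze a choice of $t$ that has a permutation $x^*$ with $\|z^*-x^*\|_p\leqslant\epsilon$. In this proof, $x$ is an auxiliary vector and not a regressor.

Every doubly stochastic matrix $\Pi$ defines a grouped r.v.: draw $(I,J)$ with probabilities $\Pi_{ij}/n$, and put $Z=t_J$ and $\mathcal G=\sigma(I)$. Then $Z$ has the distribution of $t$, and $M=(\Pi t)_I$.

If $p<2$, minimize $\|Z(\beta)-\Pi t\|_p$ over $(\beta,\Pi)$ to within $\epsilon$. This convex program has value at most $\epsilon$, which proves the claim. From now on, $p\geqslant2$. We use exact arithmetic until Step 5.

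*Step 1: the relaxation.* A positive semidefinite matrix $\Lambda$ of order $2n+1$ with top left entry 1 is the second moment matrix of $(1,z,x)$ for some jointly normal vectors $z,x\in\mathbb R^n$. Let $\mathcal K$ consist of the pairs $Y=(\Pi,\Lambda)$, with $\Pi$ doubly stochastic, for which $z\in\mathcal A$ almost surely and

$$\mathbb E[x_i]=\sum_j\Pi_{ij}t_j,\qquad \mathbb E[x_i^2]=\sum_j\Pi_{ij}t_j^2,\qquad \frac1n\sum_i\big(\mathbb E[(z_i-x_i)^2]\big)^{p/2}\leqslant(2\epsilon)^p. \tag{7}$$

The set $\mathcal K$ is closed and convex and lies in a ball of radius $n^{O(1)}$. It contains the point $Y^*$ given by the constant vectors $z^*,x^*$ and a permutation matrix.

Fix $Y\in\mathcal K$. Put $z^\tau=\mathbb Ez+\tau(z-\mathbb Ez)$, and define $x^\tau$ in the same way. With $I$ independent of $(z,x)$, the r.v. $x_I^\tau$ has the distribution of $Z_{\mathcal G,\tau}$. The $\mathcal L^p$- and $\mathcal L^2$-norms of normal r.v.'s are comparable, so (7) gives

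$$W_p(z_I^\tau,Z_{\mathcal G,\tau})=O(\epsilon). \tag{8}$$

Every realization of $z^\tau$ lies in $\mathcal A$. It remains to choose $Y$ so that some realization has an empirical distribution close to the distribution of $z_I^\tau$.

*Step 2: a condition for concentration.* Put $b_i=\max\{1,(\mathbb E[z_i^2])^{1/2}\}$. By (7) and Jensen's inequality, $\|b\|_p\leqslant4$. Hence only $O(\log n)$ of the classes $N_j=\{i:2^j\leqslant b_i<2^{j+1}\}$ are nonempty. For each of them, let $u_j$ be a Euclidean unit vector supported on $N_j$ that maximizes $\operatorname{Var}(u_j^\top z)$. Define

$$Q_Y(v)=\frac{4^{2-p}}n\sum_j2^{j(p-2)}(u_j^\top v)^2.$$

This quadratic form has rank $O(\log n)$, and Hölder's inequality gives

$$Q_Y(v)\leqslant\frac{4^{2-p}}n\sum_ib_i^{p-2}v_i^2\leqslant\|v\|_p^2. \tag{9}$$

Call $Y$ *decorrelated* if $\mathbb E[Q_Y(z-\mathbb Ez)]\leqslant2\delta$, where the constant $\delta>0$ is chosen below. We show how to round such a point.

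Let $\mathcal F$ consist of all mixtures of normal distributions with means in $[-2,2]$ and standard deviations at most $2\bar\tau$, and take $r$ from Lemma 1. Put

$$\hat z=\mathbb Ez+\tau\operatorname{Cov}(z)^{1/2}\omega\in\mathcal A,$$

where $\omega$ is drawn from the list of Lemma 2 for order $2r$. Let $\nu_j$ be the empirical distribution of $(2^{-j}\hat z_i)_{i\in N_j}$. Let $\mu_j\in\mathcal F$ be the average of the distributions of $2^{-j}z_i^\tau$ over $i\in N_j$.

For $l\leqslant r$, the $l$th moment of $\nu_j$ has the same expectation and variance as $|N_j|^{-1}\sum_{i\in N_j}(2^{-j}z_i^\tau)^l$. The expectation is the $l$th moment of $\mu_j$. By the Gaussian Poincaré inequality, the variance is at most $C_1\lambda_j$, where

$$\lambda_j=\frac{\operatorname{Var}(u_j^\top z)}{4^j|N_j|}.$$

Here and below, the constants $C_i$ depend only on $p,\bar\tau,\epsilon$. Lemma 1 now gives $\mathbb E[W_p(\nu_j,\mu_j)^p]\leqslant\epsilon^p+C_2\sqrt{\lambda_j}$.

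The weights $w_j=2^{jp}|N_j|/n$ satisfy

$$\sum_jw_j\leqslant4^p,\qquad \sum_jw_j\lambda_j=4^{p-2}\,\mathbb E[Q_Y(z-\mathbb Ez)].$$

Coupling class by class and applying the Cauchy–Schwarz inequality, we obtain

$$\mathbb E_\omega\big[W_p(\hat z,z_I^\tau)^p\big]\leqslant\sum_jw_j\big(\epsilon^p+C_2\sqrt{\lambda_j}\big)\leqslant(4\epsilon)^p+C_3\sqrt\delta.$$

Choose $\delta$ so that $C_3\sqrt\delta\leqslant\epsilon^p$. By (8), some $\omega$ gives $W_p(\hat z,Z_{\mathcal G,\tau})=O(\epsilon)$. The algorithm outputs coefficients for $\hat z$ for all $\omega$ and all $\tau$ in a grid of step $\epsilon$. This grid suffices because $\|S\|_p\leqslant1$.

*Step 3: a decorrelated point, or information about $z^*$.* Fix $v\in\mathbb R^n$ with $\|v\|_p\leqslant2$, and start from any $Y\in\mathcal K$. With the form $Q_Y$ held fixed, $\mathbb E[Q_Y(z-v)]$ is a linear function $\ell$ of $(\Pi,\Lambda)$, and $|\nabla\ell|\leqslant n^{O(1)}$.

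If $\ell(Y)\leqslant2\delta$, then $Y$ is decorrelated, because centering at $\mathbb Ez$ minimizes the expectation of a nonnegative quadratic form. Otherwise, record $Q_Y$, replace $Y$ by the Euclidean projection of $Y-\delta\nabla\ell/|\nabla\ell|^2$ onto $\mathcal K$, and repeat.

Whenever $\ell(Y^*)\leqslant\delta$, this step decreases $|Y-Y^*|^2$ by at least $\delta^2/|\nabla\ell|^2$. So after a fixed polynomial number of steps, either a decorrelated point has been found or some recorded form $Q$ satisfies $Q(z^*-v)>\delta$.

Write each recorded form as $Q(u)=|Au|^2$, where $A$ has $m=O(\log n)$ rows. Normalize the nonzero integer vectors of length at most $3\sqrt m$ in $\mathbb R^m$. This gives $2^{O(m)}$ unit vectors $\theta$, and every nonzero vector has cosine at least $1/2$ with one of them. Consider all the functionals $\phi(u)=\theta^\top Au$. There are polynomially many, and by (9) each satisfies $|\phi(u)|\leqslant\|u\|_p$. If no decorrelated point was found, one of them satisfies

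$$\phi(z^*-v)\geqslant\sqrt\delta/2. \tag{10}$$

*Step 4: a search tree of bounded depth.* Each node of the tree carries a polyhedron $\mathcal P$, with $\mathcal P=\mathbb R^n$ at the root. Let $v$ minimize $\|v\|_p$ on $\mathcal P$. Discard the node if $\mathcal P$ is empty or $\|v\|_p>2$. Otherwise run Step 3. If it finds no decorrelated point, create for each $\phi$ the child

$$\mathcal P\cap\{u:\phi(u-v)\geqslant\sqrt\delta/4\}.$$

The minimizer $v'$ of a child satisfies $\|v'-v\|_p\geqslant\sqrt\delta/4$, and $(v+v')/2\in\mathcal P$. Clarkson's inequality therefore gives

$$\|v'\|_p^p\geqslant\|v\|_p^p+2(\sqrt\delta/8)^p.$$

The depth is thus bounded by a constant, and the tree has polynomial size. A node that contains $z^*$ is not discarded. By (10), it either yields a decorrelated point or has a child that contains $z^*$. Hence a decorrelated point is found.

*Step 5: precision.* The data enter only through the orthogonal projection onto $\mathcal A$, which is a rational map. All other quantities are bounded by $n^{O(1)}$, and the estimates above tolerate errors $n^{-C}$ for a large constant $C$. The slack between (10) and the definition of the children leaves a ball around $z^*$, so the minimizations in Step 4 can be done to this accuracy.

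Of the projection onto $\mathcal K$, we used only that it is feasible and does not increase the distance to $Y^*$. To achieve both up to a small error, replace $2\epsilon$ by $\epsilon$ in (7), and repeatedly step onto the linearization of any constraint violated by more than $\xi$. Each step decreases the squared distance to $Y^*$ by at least $\xi^2n^{-O(1)}$, so the process stops in time polynomial in $n$ and $1/\xi$. Then correct $\Pi$ and $\Lambda$ to a doubly stochastic matrix and a moment matrix, project $z$ onto $\mathcal A$, and adjust the mean and variance of each $x_i$. These changes have size $n^{O(1)}\sqrt\xi$, and for a small enough $\xi=n^{-O(1)}$ they give a point of $\mathcal K$.

Finally, project a rational approximation of each $\hat z$ onto $\mathcal A$, and recover $\beta$ by linear algebra. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Two published results are used.

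**Separability** ([15]; see also [2]). For a Hermitian matrix $0\preceq T\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$, put

$$\operatorname{sep}(T)=\max_{|a|=|b|=1}\langle a\otimes b,T(a\otimes b)\rangle.$$

*Under ETH, for every fixed $\eta\in(0,1/2)$, no polynomial-time algorithm distinguishes $\operatorname{sep}(T)\geqslant1-\eta$ from $\operatorname{sep}(T)\leqslant\eta$.* The hard matrices are rational approximations to the accepting operators of a two-prover protocol for 3-SAT, in which $N$ clauses lead to $D=\exp(\sqrt N\operatorname{polylog}N)$. We call the two cases YES and NO.

**Fourth moment theorem** ([21,22]; see [20, Theorems 5.2.7 and 6.2.3]). Let $I_j(F)$ denote the multiple Wiener integral of a symmetric $j$-tensor $F$. In finite dimension, it is a Hermite polynomial of degree $j$ in a standard normal vector. Integrals of different orders are orthogonal, and $\mathbb E[I_j(F)I_j(F')]=j!\langle F,F'\rangle$.

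*Consider a sequence of vectors of multiple integrals, of fixed length and fixed orders, whose covariance matrices converge. If every contraction $F\otimes_sF$, $1\leqslant s<j$, of every kernel $F$ of order $j$ tends to zero, then the vectors converge in distribution to a centered normal vector.* All moments converge as well, since the $\mathcal L^r$- and $\mathcal L^2$-norms of Gaussian polynomials of bounded degree are comparable, independently of the dimension.

*Step 1: reduction to an array.* Perturb the values of $Z$, the probabilities of the atoms of $\mathcal G$, and the conditional probabilities to rational numbers. This changes the distributions of $Z$ and $(M,S)$ arbitrarily little in $W_p$. After repeating rows and entries, we may assume that $Z$ is a uniform entry of a rational array $(a_{il})$ with $k\geqslant2$ columns, and that $\mathcal G$ reveals the row. Let $M_i$ and $S_i$ be the mean and standard deviation of the row $a_i$. In the last case of the theorem, use one row with mean zero.

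Put $\zeta=e_J-k^{-1}\mathbf 1\in\mathbb R^k$, where $J$ is uniform. Let $\Sigma$ be its covariance matrix, and let $\Gamma\sim N(0,\Sigma)$. Then

$$M_i+a_i^\top\zeta=a_{iJ},\qquad M_i+\tau a_i^\top\Gamma\sim N(M_i,\tau^2S_i^2). \tag{11}$$

We construct a linear space of random vectors that contains an approximation of $\zeta$ in the YES case, and only approximations of multiples of $\Gamma$ in the NO case.

*Step 2: a real version of separability.* Let $H$ be the real Hilbert space of Hermitian matrices on $\mathbb C^D\otimes\mathbb C^D$, with the trace inner product. Then $H\otimes H$ is the space of Hermitian matrices on $(\mathbb C^D)^{\otimes4}$. Define a symmetric operator $0\preceq R\preceq I$ on it by

$$\langle F,RF\rangle=\operatorname{tr}(T_{14}F^2),$$

where $T_{14}$ acts as $T$ on the first and fourth factors.

In the YES case, let $a,b$ attain $\operatorname{sep}(T)$. The unit vector $x=aa^*\otimes bb^*\in H$ satisfies

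$$\langle x\otimes x,R(x\otimes x)\rangle\geqslant1-\eta. \tag{12}$$

In the NO case,

$$\langle u\otimes v,R(u\otimes v)\rangle\leqslant\eta|u|^2|v|^2\qquad\text{for all }u,v\in H. \tag{13}$$

Indeed, for unit $u,v$, the matrices $u^2,v^2$ are positive semidefinite with trace one. The partial trace of $u^2\otimes v^2$ onto factors 1 and 4 is then a convex combination of matrices $aa^*\otimes bb^*$ with $|a|=|b|=1$.

*Step 3: spaces of tensors.* Put $\mathcal V_1=H$. For $j\geqslant2$, consider the quadratic form $\langle F,(I-R)F\rangle$ on the symmetric tensors in $H^{\otimes j}$, where $R$ acts on two of the factors. By symmetry, the choice of factors does not matter. Let $\mathcal V_j$ be spanned by the eigenvectors of this form with eigenvalues at most $\sqrt\eta$.

In the YES case, (12) gives

$$\operatorname{dist}(x^{\otimes j},\mathcal V_j)=O(\eta^{1/4}). \tag{14}$$

In the NO case, take unit tensors $F\in\mathcal V_j$, $U\in H^{\otimes s}$ and $V\in H^{\otimes(j-s)}$, where $1\leqslant s<j$. Let $R$ act on factors $s$ and $s+1$. Expanding the other factors in orthonormal bases and applying (13) gives $\langle U\otimes V,R(U\otimes V)\rangle\leqslant\eta$. Since $0\preceq R\preceq I$,

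$$|\langle F,U\otimes V\rangle|\leqslant|(I-R)F|+|R(U\otimes V)|=O(\eta^{1/4}).$$

Thus $F$, viewed as a matrix $A$ across this split, has operator norm $O(\eta^{1/4})$. Its contractions are the matrices $A^\top A$. Consequently,

$$|F\otimes_sF|=O(\eta^{1/4})\,|F|^2,\qquad F\in\mathcal V_j,\quad 1\leqslant s<j. \tag{15}$$

The constants in (14) and (15) are absolute. Using an eigendecomposition with backward error at most $\eta$, which can be computed in polynomial time, changes only these constants.

*Step 4: the random vectors.* Fix a small $\epsilon>0$, and take $r$ and $C$ from Lemma 1 for the distributions of $\zeta$ and $\Gamma$. Put $\epsilon'=\epsilon^p/C$. For a standard normal $\xi\in\mathbb R^k$, the vector

$$\chi(\xi)=e_{\arg\max_l\xi_l}-k^{-1}\mathbf 1$$

has the distribution of $\zeta$. Polynomials are dense in Gaussian $\mathcal L^r$, so $\chi$ can be approximated in $\mathcal L^r$ by a polynomial map $P$ with rational coefficients. Average $P$ over coordinate permutations and project its values onto $\mathbf 1^\perp$. Neither operation increases its distance from $\chi$. We may therefore assume that $P$ commutes with permutations, takes values in $\mathbf 1^\perp$, and satisfies $\Delta_r(P(\xi),\zeta)\leqslant\epsilon'/2$.

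The first two properties force $\mathbb E[P(\xi)]=0$. Hence

$$P_l(\xi)=\sum_{j=1}^mI_j(\varphi_{jl}),\qquad l=1,\dots,k,$$

for symmetric tensors $\varphi_{jl}$ over $\mathbb R^k$. The covariance matrix of the component of order $j$ commutes with permutations and annihilates $\mathbf 1$. It therefore equals $\theta_j\Sigma$ for some $\theta_j\geqslant0$. Discard the orders with $\theta_j=0$. None of these choices depends on $\eta$ or $T$.

Let $g$ be standard normal in $H\otimes\mathbb R^k$. For $F=(F_j)_j\in\bigoplus_j\mathcal V_j$, define multiple integrals with respect to $g$ by

$$B_l(F)=\sum_jI_j(F_j\otimes\varphi_{jl}),\qquad l=1,\dots,k.$$

The random vector $B(F)$ is linear in $F$, and

$$\operatorname{Cov}B(F)=\tau(F)^2\Sigma,\qquad \tau(F)^2=\sum_j\theta_j|F_j|^2. \tag{16}$$

In the YES case, substituting $F_j=x^{\otimes j}$ in the formula for $B$ gives $P(\xi)$, with $\xi_l=\langle g,x\otimes e_l\rangle$. Replace these tensors by their projections onto $\mathcal V_j$. By (14), this changes $B$ by $O(\eta^{1/4})$ in $\mathcal L^2$, and hence in $\mathcal L^r$. So for small $\eta$, some $F$ with $|F_j|\leqslant1$ satisfies

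$$\Delta_r(B(F),\zeta)\leqslant\epsilon'. \tag{17}$$

In the NO case, for small $\eta$, *every* $F$ with $\tau(F)=1$ satisfies

$$\Delta_r(B(F),\Gamma)\leqslant\epsilon'. \tag{18}$$

Otherwise, take a sequence of counterexamples with $\eta\to0$, embedding all the spaces in one separable Hilbert space. By (16), we can pass to a subsequence along which each $|F_j|$ converges. The $s$th contraction of $F_j\otimes\varphi_{jl}$ has norm $|F_j\otimes_sF_j|\,|\varphi_{jl}\otimes_s\varphi_{jl}|$, which tends to zero by (15). The fourth moment theorem shows that $B(F)$ converges, with all its moments, to a centered normal vector. By (16), that vector is $\Gamma$, a contradiction.

Fix $\eta$ so that both (17) and (18) hold.

*Step 5: the regression data.* Replace $g$ by a uniform point $\omega$ of the list in Lemma 2 for order $mr$. This preserves the moments of every $B(F)$ up to order $r$. By Lemma 1 and linearity,

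$$\text{YES: }\ W_p(B(F),\zeta)\leqslant2\epsilon\ \text{ for some }F;\qquad \text{NO: }\ W_p(B(F),\tau(F)\Gamma)\leqslant2\epsilon\,\tau(F)\ \text{ for all }F. \tag{19}$$

Let $\beta$ be the coordinates of $F$ in orthonormal bases of the $\mathcal V_j$. For each pair $(i,\omega)$, create an observation with response $M_i$ and residual

$$M_i+a_i^\top B(F)(\omega),$$

which is affine in $\beta$. The numbers of observations and coefficients are polynomial in $D$.

By (16), $|\beta|=O(\tau(F))$. Rounding the regressors to polynomially many bits therefore changes every residual by at most $\epsilon\,\tau(F)$, and by at most $\epsilon$ for the $F$ in (17). For small $\epsilon$, relations (11) and (19) show that YES instances satisfy (a) and NO instances satisfy (b). An algorithm that distinguishes (a) from (b) would thus solve the separability problem. This proves Theorem 3. ∎

For Corollary 1, approximate $X$ in $W_p$ by a finitely valued $Z$ with mean 0 and variance 1. Apply Theorem 3 with trivial $\mathcal G$, zero responses, and a small accuracy $\delta'$. The residuals are then exactly the projections. In case (b), $\|Z(\beta)\|_2=1$ implies $|\tau-1|\leqslant\delta'(1+\tau)$, so that $W_p(Z(\beta),G)=O(\delta')$. ∎

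### A.4 Proof of Theorem 1

Write $\gamma=\gamma(\mathcal E)$. By C1 and C3, $\mathcal E$ is $L$-Lipschitz in $W_p$. By C3 and the symmetry of $G$,

$$\mathcal E(Z_{\mathcal G,\tau})\geqslant c\,\tau\|SG\|_p. \tag{20}$$

In particular, the minimum in (3) is attained.

We first show that for every $\epsilon\in(0,1)$ there is $\bar\tau$, equal to zero if $p<2$, such that

$$\min_{0\leqslant\tau\leqslant\bar\tau}\mathcal E(Z_{\mathcal G,\tau})\leqslant\gamma\,(\mathcal E(Z)+L\epsilon) \tag{21}$$

for all grouped r.v.'s with $\|Z\|_p\leqslant1$.

Let $p=2$. If $\|S\|_2=\|Z-M\|_2\leqslant\epsilon$, take $\tau=0$. Otherwise (20) bounds the minimizer in (3) by $\gamma L/(c\epsilon)$.

Let $p\ne2$. Take an event $A_k$ of probability $1/k$ and a symmetric, finitely valued r.v. $U_k$, independent of each other and of $(Z,\mathcal G)$, with $\|U_kI_{A_k}\|_p=\epsilon$. Apply (3) to $Z+U_kI_{A_k}$ and the $\sigma$-algebra generated by $\mathcal G$ and $A_k$. For this pair, the r.v. (2) has the distribution of $Z_{\mathcal G,\tau}+\tau V_k$, where

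$$V_k=\|U_k\|_2\,I_{A_k}G'$$

and $G'$ is another independent standard normal r.v. Thus some $\tau_k$ satisfies

$$c\,\tau_k\|V_k\|_p\leqslant\mathcal E(Z_{\mathcal G,\tau_k}+\tau_kV_k)\leqslant\gamma(\mathcal E(Z)+L\epsilon)\leqslant2\gamma L.$$

If $p>2$, take $|U_k|$ constant. Then $\|V_k\|_p\geqslant\epsilon$, so $\tau_k\leqslant\bar\tau:=2\gamma L/(c\epsilon)$. If $p<2$, then $\|U_k\|_2$ can be arbitrarily large for a given $\|U_k\|_p$. Choose it so that $\|V_k\|_p\geqslant k$, which forces $\tau_k\to0$. In either case, a subsequence of $\tau_k$ converges to some $\tau\leqslant\bar\tau$. Then C3 and C4 give

$$\mathcal E(Z_{\mathcal G,\tau})\leqslant\liminf_k\mathcal E(Z_{\mathcal G,\tau_k}+\tau_kV_k)$$

along this subsequence, which proves (21).

*(c)* For $p<2$, let $\epsilon\to0$ in (21) and use homogeneity.

*(a)* An exact fit, if one exists, is found by linear algebra. Otherwise, compute $m_0=\min_\beta\|Z(\beta)\|_p$ within a factor of 2. By C3, a minimizer $\beta^*$ of (1) satisfies $m_0\leqslant\|Z(\beta^*)\|_p\leqslant Lm_0/c$. We can therefore rescale the data so that $\|Z(\beta^*)\|_p\leqslant1$ and the optimal value is bounded below by a positive constant.

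Theorem 2 and (21) give a list that contains $\beta$ with

$$\mathcal E(Z(\beta))\leqslant\gamma\,\mathcal E(Z(\beta^*))+(2\gamma+1)L\epsilon.$$

Evaluate $\mathcal E$ on the list with relative error $\epsilon$ and return the best entry. For small $\epsilon$, the ratio is at most $K$.

*(b)* We may assume that $1\leqslant K<\gamma$. Choose $(Z,\mathcal G)$ with

$$v:=\min_{\tau\geqslant0}\mathcal E(Z_{\mathcal G,\tau})>K\mathcal E(Z).$$

Then $S\ne0$, so (20) gives a constant $C$ with $1+\tau\leqslant C\,\mathcal E(Z_{\mathcal G,\tau})$ for all $\tau$. In case (a) of Theorem 3, the optimal value of (1) is at most $\mathcal E(Z)+L\delta$. In case (b), it is at least $(1-CL\delta)v$. For small $\delta$, the second number exceeds $K$ times the first. Running an algorithm with ratio $K$ and evaluating its output would distinguish the two cases. ∎

### A.5 Proof of Proposition 1

Axioms C1 and C2 are immediate. Let $\|Z\|_p=1$. By (4), the function $\ln s+\mathbb E[\rho(Z/s)]$ is at least $\ln s+c_1s^{-p}-c_2$ and is uniformly bounded above at $s=1$. So $s$ may be restricted to a fixed compact interval in $(0,\infty)$. On this interval, Hölder's inequality shows that the function is bounded and Lipschitz in $(Z,s)$. Homogeneity now gives C3, and a grid search over $s$ gives computability.

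For C4, we may assume that $X\ne0$ and that $\mathcal E_f(X+V_k)$ converges to a finite limit. Then $\|X+V_k\|_p$ is bounded above and is at least $\|X\|_p$. The optimal scales thus have a limit point in $(0,\infty)$. Since $\rho$ is bounded below, Fatou's lemma gives C4.

If $f$ is log-concave, then $Z\mapsto\exp(\mathbb E[\rho(Z)])$ is convex. Its perspective $s\exp(\mathbb E[\rho(Z/s)])$ is jointly convex, and minimization over $s$ preserves convexity. Thus (b) implies (c). Example 1 shows that (c) implies (a).

Finally, suppose that $\rho$ is not convex. Then for some $m$, the function

$$g(w)=\tfrac12\big(\rho(m+w)+\rho(m-w)\big)$$

has a global minimizer $w_0$ with $g(w_0)<g(0)$. The function

$$\psi(s)=\ln s+\min_{\sigma\geqslant0}\mathbb E[\rho(m/s+\sigma G)]$$

is continuous and at least $\ln s-c_2$. Moreover, $\psi(1)=\min_\sigma\mathbb E[g(\sigma G)]>g(w_0)$.

Let $X$ have density $f$, and put $D(s)=\ln s+\mathbb E[\rho(X/s)]-\mathbb E[\rho(X)]$. This is the relative entropy of $f$ with respect to its rescaling by $s$, so it is positive for $s\ne1$. By (4), outside any neighborhood of 1 it is at least a positive multiple of $1+|\ln s|$.

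Let $Z$ equal $X$ with probability $1-\theta$, and $m\pm w_0$ with probability $\theta/2$ each. Let $\mathcal G$ reveal everything except the sign in the second case. Then, for every $\tau$,

$$\ln\mathcal E_f(Z_{\mathcal G,\tau})-\ln\mathcal E_f(Z)\geqslant\inf_{s>0}\big\{(1-\theta)D(s)+\theta\,(\psi(s)-g(w_0))\big\}.$$

The right-hand side is positive for small $\theta>0$: the second term is bounded away from zero near $s=1$, and the first dominates elsewhere. By C3, replacing $X$ by a close, finitely valued approximation changes both values of $\mathcal E_f$ arbitrarily little, uniformly in $\tau$. Hence $\gamma(\mathcal E_f)>1$, and (a) implies (b). ∎

## References

1. Aaronson, S., Beigi, S., Drucker, A., Fefferman, B., Shor, P.: The power of unentanglement. Theory of Computing **5**, 1–42 (2009)
2. Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., Zhou, Y.: Hypercontractivity, sum-of-squares proofs, and their applications. In: Proc. STOC (2012)
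3. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
4. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413 (2014)
5. Bruna, J., Regev, O., Song, M.J., Tang, Y.: Continuous LWE. In: Proc. STOC (2021)
6. Černý, M., Rada, M., Antoch, J., Hladík, M.: A class of optimization problems motivated by rank estimators in robust regression. arXiv:1910.05826 (2019)
7. Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum norm and ordered optimization problems. In: Proc. STOC (2019)
8. Clarkson, K., Wang, R., Woodruff, D.: Dimensionality reduction for Tukey regression. arXiv:1905.05376 (2019)
9. De, A., Servedio, R.: Efficient deterministic approximate counting for low-degree polynomial threshold functions. In: Proc. STOC (2014)
10. Diakonikolas, I., Kane, D., Stewart, A.: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proc. FOCS (2017)
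11. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**(2), 175–220 (1999)
12. Goemans, M., Williamson, D.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM **42**(6), 1115–1145 (1995)
13. Grechuk, B., Zabarankin, M.: Regression analysis: likelihood, error and entropy. Mathematical Programming **174**, 145–166 (2019)
14. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. In: Proc. SODA (2012)
15. Harrow, A., Montanaro, A.: Testing product states, quantum Merlin-Arthur games and tensor optimization. Journal of the ACM **60**(1), Article 3 (2013)
16. Huber, P.: Projection pursuit. The Annals of Statistics **13**(2), 435–475 (1985)
17. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
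18. Mount, D., Netanyahu, N., Piatko, C., Silverman, R., Wu, A.: On the least trimmed squares estimator. Algorithmica **69**(1), 148–183 (2014)
19. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software **9**, 141–160 (1998)
20. Nourdin, I., Peccati, G.: Normal Approximations with Malliavin Calculus. Cambridge University Press (2012)
21. Nualart, D., Peccati, G.: Central limit theorems for sequences of multiple stochastic integrals. The Annals of Probability **33**(1), 177–193 (2005)
22. Peccati, G., Tudor, C.: Gaussian limits for vector-valued multiple stochastic integrals. In: Séminaire de Probabilités XXXVIII, pp. 247–262. Springer (2005)
23. Price, E., Silwal, S., Zhou, S.: Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354 (2022)
24. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proc. STOC (2008)
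25. Rockafellar, R.T., Uryasev, S., Zabarankin, M.: Risk tuning with generalized linear regression. Mathematics of Operations Research **33**(3), 712–729 (2008)
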